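\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Counting linear regions in a local area]{Counting the Linear Regions of Deep ReLU Networks in a Local Area: a Sharp Law, a Polynomial-Time Algorithm and a Worst-Case Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number $R$ of linear regions that meet a ball around a data point measures the local complexity of a ReLU network. Existing methods enumerate these regions, call an integer programming solver, or return a bound with no guarantee of accuracy. We determine how large $R$ is for a random deep network, and we show that it can be approximated efficiently for such networks but not in general. Consider a Gaussian network of any fixed depth, with width $n$, input dimension $d\ge n$ and a data point of norm $\sqrt d$. For radii $\log^3 n/n\le r=o(\sqrt n)$ we prove that $\log R\sim c\,(nr)^{2/3}$, with an explicit constant $c$. When $r$ is also bounded, we give a polynomial-time algorithm that, for almost all such networks, computes $R$ itself within a factor $1\pm\varepsilon$, although $R$ can be $\exp(\Theta(n^{2/3}))$. In the worst case the problem is intractable already for one hidden layer of $N$ neurons: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm distinguishes $R\le 2^{N^{\varepsilon}}$ from $R\ge 2^{(1-\varepsilon)N}$.
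\end{abstract}

\maketitle

\section{Introduction}
A ReLU network divides its input space into polyhedra and is affine on each of them. The number of these linear regions is a standard measure of expressivity (\cite{MPCB,STR}). Questions about robustness, however, concern a neighborhood of one input. For this reason Zhu, Lin and Tang (\cite{ZLT}) proposed to estimate the number of regions that meet a given ball. Their algorithm marks every neuron that might change sign in the ball, and it returns $2^m$ if $m$ neurons are marked. This leaves two questions. What is the true local number of regions? Can it be computed accurately without visiting the regions one by one?

{\bf Random networks.} Take a wide network with the usual Gaussian initialization and a data point whose coordinates have order one. A radius of constant order is of particular interest, because perturbations of roughly this length already change the sign of the output (\cite{BBC,MW}). In such a ball a constant fraction of the neurons can change sign, and there are far too many regions to enumerate.

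{\bf Arbitrary networks.} For one hidden layer it is easy to decide which neurons change sign in a ball. One might hope that the local number of regions can then be estimated for every choice of weights, at least on a logarithmic scale. This turns out to be false.

{\bf Contributions.} We prove the following results, which are stated formally in Section \ref{sec:overview}.
\begin{itemize}
\item For Gaussian networks of any fixed depth we find the local number of regions, including the constant in the exponent (Theorem \ref{thm:law}). With $N$ neurons and zero biases it is $\exp((1.25\ldots+o(1))(Nr)^{2/3})$.
\item For the same networks and radii up to any fixed constant, we give a fully polynomial randomized approximation scheme for the local number of regions of the given network (Theorem \ref{thm:alg}). This is our main result. We know of no earlier polynomial-time algorithm that approximates a superpolynomial number of regions of a deep network with a guaranteed relative error.
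\item For arbitrary networks with one hidden layer, we show that no efficient estimate is substantially better than the trivial one, $1\le R\le 2^N$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem \ref{thm:hard}).
\end{itemize}

\section{Related work}
The largest number of regions in the entire input space was bounded in \cite{MPCB,STR}. Hanin and Rolnick (\cite{HR1,HR2}) studied random networks. Their bound on the expected number of regions per unit volume is $(CN)^d/d!$ for $N\ge d$, and it is informative mainly when $N\gg d$. Gaussian networks have recently also been studied with Kac--Rice formulas (\cite{OH}). After \cite{ZLT}, local complexity was related to training and robustness in \cite{HBB,PM}, using the density of region boundaries in place of the number of regions.

Serra, Tjandraatmadja and Ramalingam (\cite{STR}) count the regions in a bounded domain by enumeration. Serra and Ramalingam (\cite{SR}) obtain probabilistic bounds by adding random parity constraints to an integer program. Neither method runs in polynomial time. Extending \cite{Wang}, Stargalla, Hertrich and Reichman (\cite{SHR}) proved that exact global counting is \#P-hard for one hidden layer, and that approximation within an exponential factor is hard for two or more. They leave approximation for one hidden layer open. Theorem \ref{thm:hard} settles the local version of that question, and makes no claim about the global version.

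We use several ideas from elsewhere. Equation \eqref{eq:normal} is a variant of Griewank's abs-normal form (\cite{Gr}). Condition (C3) is a weighted restricted isometry property (\cite{CT}). The exponent $2/3$ arises as in the count of partitions into squares (\cite{Wr}). Our sampler relies on rapid mixing of Ising models under a spectral condition (\cite{EKZ,AJKPV}). The hardness proof adapts the linear encoding of label cover from \cite{ABSS} and the random combination of equations from \cite{FR}.

\section{An Overview of Our Approach}\label{sec:overview}
A network with $L$ hidden layers of width $n$ has the pre-activations
\[
z^1(x)=W^1x+c^1,\qquad z^{l+1}(x)=W^{l+1}z^l(x)_++c^{l+1}\qquad(x\in\R^d),
\]
where $v_+$ is the coordinatewise positive part. We collect them in $z(x)\in\R^N$, $N=nL$. As in \cite{ZLT}, a \emph{linear region} is a nonempty set consisting of all inputs at which $z(x)$ has a prescribed vector of nonzero signs. Let $R$ be the number of linear regions that meet the Euclidean ball with center $x_0$ and radius $r$.

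In a \emph{Gaussian network} all parameters are independent centered Gaussians. The variance is $1/d$ for the entries of $W^1$, $2/n$ for the other weights and $\sigma^2\ge0$ for the biases. We fix $L$ and $\sigma$, let $n\to\infty$ with $d\ge n$, and take a deterministic center with $|x_0|^2=d$. ``With high probability'' means with probability $1-o(1)$. Put
\[
\alpha=\sum_{l=1}^L(1+l\sigma^2)^{-1/2},\qquad \kappa=\sum_{m\ge1}(-1)^{m+1}m^{-3/2}=0.765\ldots
\]

\begin{thm}\label{thm:law}
For a Gaussian network and $\log^3n/n\le r=o(\sqrt n)$,
\[
\frac{\log R}{(nr)^{2/3}}\longrightarrow\frac32(\alpha\kappa)^{2/3}\quad\text{in probability.}
\]
\end{thm}

\begin{thm}\label{thm:alg}
Fix $L$, $\sigma$ and $r_0$, and let $\log^3n/n\le r\le r_0$. There is a randomized algorithm for which the following holds with high probability over the Gaussian network. For every $\varepsilon\in(0,1)$, it runs in time polynomial in the input length and $1/\varepsilon$, and with probability at least $3/4$ it returns a number between $(1-\varepsilon)R$ and $(1+\varepsilon)R$.
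\end{thm}

The degree of the polynomial depends on $L,\sigma,r_0$. The parameters are given with polynomially many bits, as explained in Remark \ref{rem:bits}.

\begin{thm}\label{thm:hard}
Fix $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given a ball and a network with one hidden layer of $N$ neurons, distinguishes $R\ge2^{(1-\varepsilon)N}$ from $R\le2^{N^\varepsilon}$. This holds even if all parameters are integers bounded by a polynomial in $N$ and the weight vectors are linearly independent. It also holds for $\ell_p$ balls, for any $1\le p\le\infty$.
\end{thm}

For the first two theorems we use the scales
\[
k=(nr)^{2/3},\qquad \tau=k/n,\qquad\text{so that}\quad r^2=\tau^2k,\quad k\ge\log^2n,\quad\tau\to0.
\]
Write $x=x_0+\tau\xi$. The ball becomes $|\xi|^2\le k$. Let $\Sigma$ be the diagonal matrix with entries $-\operatorname{sign}z_i(x_0)$, and put
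\[
y(\xi)=\Sigma z(x)/\tau,\qquad b_i=|z_i(x_0)|/\tau.
\]
Thus $y(0)=-b$, and neuron $i$ has changed sign exactly when $y_i>0$.

Let $\Pi^l$ be the coordinate projection onto the neurons of layer $l$ that are active at $x_0$. The increments $\zeta^l=(z^l(x)-z^l(x_0))/\tau$ satisfy
\begin{equation}\label{eq:rec}
\zeta^1=W^1\xi,\qquad \zeta^{l+1}=W^{l+1}(\Pi^l\zeta^l+y^l_+).
\end{equation}
Since $y=\Sigma\zeta-b$, we obtain the exact identity
\begin{equation}\label{eq:normal}
y=J\xi-b+By_+ .
\end{equation}
Here $J$ is the Jacobian of $y$ at $0$, and $B$ is strictly lower triangular. In particular, \eqref{eq:normal} has a unique solution $y$ for each $\xi$. Put $H=JJ^\top-I$.

We label a region by the set $S\subseteq[N]$ of neurons that have changed sign. Let $\cR$ be the family of labels that occur in the ball, so $R=|\cR|$. Let $S^i$ be $S$ with the membership of $i$ reversed. We write $v_S$ for the vector $v$ with its coordinates outside $S$ set to zero, and $H_{SS}$ for a principal submatrix. Define
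\begin{align*}
D(S)&=\min\{|\xi|^2:\ y_i(\xi)\ge0\text{ for }i\in S,\ \ y_i(\xi)\le0\text{ for }i\notin S\},\\
D_0(S)&=|b_S|^2-b_S^\top Hb_S.
\end{align*}
On the feasible set we have $y_+=y_S$. Hence \eqref{eq:normal} is linear there, and $D(S)$ is the value of a convex quadratic program.

To first order $D(S)=|b_S|^2$. The neurons therefore share one budget, $\sum_{i\in S}b_i^2\le k$, and counting the solutions gives Theorem \ref{thm:law}. For Theorem \ref{thm:alg} we sample labels with probability roughly proportional to $e^{-\theta D_0(S)}$, which is an Ising model, and reweight them. The difficulty is that our uniform bound on $|D-D_0|$ is of order $n^{1/3}$, and this error enters the weights exponentially. We show that $D-D_0$ is nevertheless concentrated at the scale $\log n$, by estimating how it changes when one neuron is flipped.

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $L$ and $\sigma$, and in Section \ref{sec:alg} also on $r_0$.

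\section{Determining the local number of linear regions}
Put $\theta_0=(\alpha\kappa)^{2/3}/2$ and $\varphi(\theta)=2\theta_0^{3/2}\theta^{-1/2}$. We work with three conditions on the network.
\begin{itemize}
\item (C1) The map $y$ is $K_0$-Lipschitz for a constant $K_0\ge1$. In particular $\|J\|\le K_0$.
\item (C2) We have $\#\{i:b_i\le s\}\le Cks$ for all $s\ge1$, and $\max_i\tau b_i\le\log n$. Moreover $k^{-1}\sum_i\log(1+e^{-\theta b_i^2})\to\varphi(\theta)$, locally uniformly in $\theta>0$.
\item (C3) For every $T\subseteq[N]$, \ $\|H_{TT}\|+\|B_{TT}\|\le C\sqrt{(k+|b_T|^2)/n}$.
\end{itemize}
Call a set $S$ \emph{small} if $|b_S|^2\le9k$.

\begin{prop}\label{prop:geo}
With high probability (C1)--(C3) hold. For large $n$ they imply the following.
\begin{enumerate}
\item[(i)] Every $S\in\cR$ satisfies $|b_S|^2\le(1+C\sqrt\tau)k$.
\item[(ii)] If $S$ is small, then $|D(S)-D_0(S)|\le C\tau k$, and $S\in\cR$ if and only if $D(S)<k$.
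\item[(iii)] Let $S$ be small, and put $h=Hb_S$ and $g=B^\top b_S$. There is a vector $\omega\ge0$, with $|\omega_U|\le C\tau\sqrt{k+|b_U|^2}$ for all $U\subseteq[N]$, such that whenever $S^i$ is small,
\[
D(S^i)-D(S)\le D_0(S^i)-D_0(S)+C\left(b_i\omega_i+\omega_i^2+h_i^2+g_i^2+\tau b_i^2\right).
\]
\end{enumerate}
\end{prop}

Let $\cF$ be the $\sigma$-field generated by $z(x_0)$. Call $z(x_0)$ \emph{balanced} if in each layer the number of active neurons is within $\sqrt n\log n$ of $n/2$, and $c\sqrt n\le|z^l(x_0)_+|\le C\sqrt n$. Let $\cO$ be the event that $\|W^l\|\le3$ for all $l$. Both events have high probability, by standard Gaussian estimates.

\begin{lemma}\label{lem:bil}
Condition on a balanced value of $z(x_0)$. Let $u,v\in\R^N$ be fixed unit vectors supported on a set $T$. Then for all $s\ge0$,
\[
\PP\Big(\cO\text{ and }|u^\top Hv|+|u^\top Bv|>C\,\frac{s+\log n+\tau|b_T|}{\sqrt n}\ \Big|\ \cF\Big)\le Ce^{-s^2}.
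\]
\end{lemma}

\begin{proof}
Let $t=(s+\log n+\tau|b_T|)/\sqrt n$. On $\cO$ the norms of $H$ and $B$ are bounded, so we may assume $t\le1$. The signs $\Sigma$ can be absorbed into $u$ and $v$, separately for each of the two bilinear forms, so we ignore them. In this proof $z^l$ means $z^l(x_0)$.

Let $o^{l-1}$ be the input of layer $l$ at $x_0$, and let $\hat o^{l-1}$ be its normalization. Conditioning on $\cF$ imposes the single constraint $W^lo^{l-1}+c^l=z^l$ on layer $l$. The layers therefore remain independent, and Gaussian regression gives the representation
\[
W^l=\widetilde W^l+(a_lz^l+\gamma^l)(\hat o^{l-1})^\top .
\]
Here $\widetilde W^l$ has the unconditioned law of $W^l$, and $0\le a_l\le1/|o^{l-1}|\le C/\sqrt n$. The vector $\gamma^l$ is a centered Gaussian with covariance at most $(C/n)I$, and it may depend on $\widetilde W^l$.

Split $u$ into layers, and define $p^L=u^L$ and $p^l=u^l+\Pi^l(W^{l+1})^\top p^{l+1}$. Define $q^l$ from $v$ in the same way. By \eqref{eq:rec},
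\[
u^\top JJ^\top v=\ip{(W^1)^\top p^1}{(W^1)^\top q^1},\qquad u^\top Bv=\sum_{l<L}\ip{(W^{l+1})^\top p^{l+1}}{v^l}.
\]
We show by downward induction that, outside an event of probability $Ce^{-nt^2}$,
\begin{gather*}
|p^l|,|q^l|\le C,\qquad|\ip{p^l}{z^l}|,|\ip{q^l}{z^l}|\le Ct\sqrt n,\\
\ip{p^l}{q^l}=\sum_{j\ge l}\ip{u^j}{v^j}+O(t).
\end{gather*}
In every layer $|\ip{u^l}{z^l}|\le\tau|b_T|\le t\sqrt n$, and likewise for $v$. This gives the case $l=L$.

Assume the claim for $l+1$, and condition on the layers above $l+1$, which determine $p^{l+1}$ and $q^{l+1}$. By the representation, $(W^{l+1})^\top p^{l+1}$ is within $O(t)$ of $\tilde p=(\widetilde W^{l+1})^\top p^{l+1}$. Define $\tilde q$ similarly. The pairs $(\tilde p_i,\tilde q_i)$ are independent Gaussians, with covariance $2/n$ times the Gram matrix of $p^{l+1},q^{l+1}$. So $|\tilde p|,|\tilde q|\le C$, and their inner products with $\Pi^lu^l$, $\Pi^lv^l$, $v^l$ and $\hat o^l$ are $O(t)$. Bernstein's inequality and balance give
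\[
\ip{\Pi^l\tilde p}{\Pi^l\tilde q}=\ip{p^{l+1}}{q^{l+1}}+O(t).
\]
Each of these estimates fails with probability at most $Ce^{-nt^2}$. Since $\Pi^lz^l=o^l$, they prove the claim for $l$. They also show that each term of $u^\top Bv$ is $O(t)$. The same step for $W^1$, with $d\ge n$ coordinates and variance $1/d$, gives $u^\top JJ^\top v=\ip uv+O(t)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:geo}]
\emph{The conditions.} Condition (C1) holds on $\cO$. Given the earlier layers, the entries of $z^l(x_0)$ are independent centered Gaussians, whose variance tends in probability to $1+l\sigma^2$. Gaussian tails, and Chernoff bounds at integer $s$, give the first two parts of (C2). For fixed $s$ we also get $k^{-1}\#\{i:b_i\le s\}\to\sqrt{2/\pi}\,\alpha s$. By dominated convergence, the average in (C2) tends to
\[
\sqrt{2/\pi}\,\alpha\int_0^\infty\log(1+e^{-\theta s^2})\,ds=\frac{\alpha\kappa}{\sqrt{2\theta}}=\varphi(\theta).
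\]
The convergence is locally uniform because the average is monotone in $\theta$.

For (C3), take for each $T$ a $1/4$-net of size at most $9^{|T|}$ in the unit sphere of $\R^T$. Apply Lemma \ref{lem:bil} to all pairs from the net, with $s^2=C'k+|b_T|^2$. By (C2), the total failure probability is at most
\[
Ce^{-C'k}\prod_i(1+81e^{-b_i^2})\le e^{-k}
\]
if $C'$ is large enough. Since $\log n\le\sqrt k$ and $\tau\le1$, this proves (C3).

From now on put $\eta=\sqrt\tau$. By (C3), $H_{TT}$ and $B_{TT}$ have norm $O(\eta)$ whenever $|b_T|^2=O(k)$.

\emph{Part (i).} Let $\xi$ lie in region $S$ and in the ball. Then $|b_S|\le|y(\xi)-y(0)|\le K_0\sqrt k$. By \eqref{eq:normal}, $(J\xi)_S=b_S+y_S-B_{SS}y_S$. Since $y_S\ge0$, the right side has norm at least $(1-C\eta)|b_S|$. The left side has norm at most $(1+C\eta)\sqrt k$.

\emph{Part (ii).} We first find a feasible point. We claim that some $\xi$ with $|\xi|\le6\sqrt k$ satisfies $J\xi\le b$, with equality on $S$. For such a point $y=J\xi-b$, so it is feasible for $D(S)$.

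If there is no such $\xi$, separation gives a unit vector $v$, nonpositive outside $S$, with
\[
6\sqrt k\,|J^\top v|<\ip{v_S}{b_S}-\sum_{j\notin S}|v_j|b_j .
\]
Thus $|J^\top v|<1/2$ and $\sum_{j\notin S}|v_j|b_j\le3\sqrt k$. Let $M=300K_0^2$ and $T=S\cup\{j:b_j\le M\sqrt k\,|v_j|\}$. Then $|b_T|^2\le(9+M^2)k$, and
\[
|v_{T^c}|^2\le\frac1{M\sqrt k}\sum_{j\notin T}|v_j|b_j\le\frac1{100K_0^2}.
\]
By (C1) and (C3), $|J^\top v|\ge(1-C\eta)|v_T|-1/10>1/2$. This contradiction proves the claim.

Let $\xi^*$ be the minimizer for $D(S)$, and let $Z(S)=\{j:y_j(\xi^*)\ge0\}\supseteq S$. By (C1), $|b_{Z(S)}|\le6K_0\sqrt k$. Take any $T\supseteq Z(S)$ with $|b_T|^2=O(k)$. The constraints outside $T$ are inactive at $\xi^*$, so they can be dropped from the convex program.

Put $G=I+H_{TT}$ and $\delta=y_T+b_{T\setminus S}$. The least value of $|\xi|^2$ subject to $(J\xi)_T=w$ is $w^\top G^{-1}w$. Therefore
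\begin{equation}\label{eq:qp}
D(S)=\min_\delta\ w^\top G^{-1}w,\qquad w=b_S+\delta-B_{TT}\delta_S,
\end{equation}
where $\delta\in\R^T$ satisfies $\delta_j\ge0$ on $S$ and $\delta_j\le b_j$ on $T\setminus S$. The objective equals
\[
b_S^\top G^{-1}b_S+2\ip{b_S}{\delta}+O(\eta\sqrt k\,|\delta|)+(1+O(\eta))|\delta|^2 .
\]
The second term is nonnegative, and $\delta=0$ is feasible. So the optimal $\delta$ has norm $O(\eta\sqrt k)$. Since $G^{-1}=I-H_{TT}+O(\eta^2)$, it follows that $D(S)=D_0(S)+O(\tau k)$.

The matrix $G$ is invertible, so small changes of $\xi^*$ realize all small changes of $y_T$. Thus $\xi^*$ lies in the closure of the open region $S$. Hence $S\in\cR$ exactly when $D(S)<k$.

\emph{Part (iii).} Taking $T=Z(S)$ in \eqref{eq:qp} shows that $\xi^*=J^\top\lambda$, where $\lambda=G^{-1}w$ is supported on $Z(S)$. Put $u=y(\xi^*)_+=\delta_S$. Then $|\lambda-b_S|+|u|\le C\eta\sqrt k$. Define vectors in $\R^N$ by
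\[
f=H\lambda+Bu,\qquad f'=B^\top\lambda,\qquad\omega_j=|f_j-h_j|+|f'_j-g_j| .
\]
They do not depend on $i$. Condition (C3) for $U\cup Z(S)$ gives the stated bound on $|\omega_U|$.

Now take $T=Z(S)\cup Z(S^i)$, so that \eqref{eq:qp} applies to both $S$ and $S^i$. The optimum for $S$ still satisfies $w=G\lambda$, and its $i$th coordinate reads
\begin{equation}\label{eq:lam}
\lambda_i=(b_S)_i+\delta_i-f_i .
\end{equation}
Replacing $\delta_i$ by $0$ gives a feasible point for $S^i$. Let $s=1$ if $i\notin S$ and $s=-1$ if $i\in S$, and put $a=sb_i-\delta_i$. The vector $w$ changes by $ae_i+u_iB_{TT}e_i$, where $e_i$ is the $i$th unit vector. Since $B_{ii}=0$,
\[
D(S^i)-D(S)\le2a\lambda_i+2u_if'_i+a^2(1-H_{ii})+C\eta^2(b_i^2+\delta_i^2).
\]
By \eqref{eq:lam},
\[
2a\lambda_i+a^2=s(b_i^2-2b_if_i)-\delta_i^2+2\delta_if_i-2b_iu_i .
\]
Also $0\le u_i\le|\delta_i|$, and $-a^2H_{ii}\le-b_i^2H_{ii}+C\eta(b_i|\delta_i|+\delta_i^2)$. The terms involving $\delta_i$ or $u_i$ thus contribute at most
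\[
-\tfrac12\delta_i^2+C|\delta_i|\,(|f_i|+|f'_i|+\eta b_i)\le C(f_i^2+f_i'^2+\tau b_i^2).
\]
The remaining terms are $s(b_i^2-2b_if_i)-b_i^2H_{ii}+O(\tau b_i^2)$. Comparison with the identity
\begin{equation}\label{eq:D0}
D_0(S^i)-D_0(S)=s(b_i^2-2b_ih_i)-b_i^2H_{ii}
\end{equation}
proves (iii).
\end{proof}

We record a consequence of (C2). Let $\theta$ range over a compact subset of $(0,\infty)$. Let $\mu$ be a probability measure with $\mu(S)\propto\exp(-(\theta+o(1))|b_S|^2+o(k))$, uniformly in $S$. For small fixed $|t|$, (C2) gives
\[
\log\E_\mu e^{t|b_S|^2}=k\big(\varphi(\theta-t)-\varphi(\theta)+o(1)\big).
\]
Since $-\varphi'(\theta)=(\theta_0/\theta)^{3/2}$, the Chernoff bound yields, for each fixed $\epsilon>0$,
\begin{equation}\label{eq:conc}
\mu\Big(\big|\,|b_S|^2/k-(\theta_0/\theta)^{3/2}\big|>\epsilon\Big)\le e^{-c(\epsilon)k}.
\end{equation}
This applies in particular to the product measure $\pi_\theta(S)\propto e^{-\theta|b_S|^2}$.

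\begin{proof}[Proof of Theorem \ref{thm:law}]
By Proposition \ref{prop:geo},
\[
\{S:|b_S|^2\le(1-C\sqrt\tau)k\}\subseteq\cR\subseteq\{S:|b_S|^2\le(1+C\sqrt\tau)k\}.
\]
Hence $R\le e^{(\theta_0+o(1))k}\prod_i(1+e^{-\theta_0b_i^2})=e^{(3\theta_0+o(1))k}$.

For the lower bound fix $\theta>\theta_0$. By \eqref{eq:conc}, $\pi_\theta$ gives mass $1-o(1)$ to sets with $|b_S|^2=((\theta_0/\theta)^{3/2}+o(1))k$. These sets belong to $\cR$, and each has mass $\exp(-k(\theta(\theta_0/\theta)^{3/2}+\varphi(\theta)+o(1)))$. Letting $\theta$ decrease to $\theta_0$ gives $\log R\ge(3\theta_0-o(1))k$.
\end{proof}

\begin{rem}
Apply Proposition \ref{prop:geo}(ii) to singletons. It shows that every neuron with $|z_i(x_0)|\le r/2$ changes sign in the ball. For $r\le1$ there are of order $nr$ such neurons. So the exponent in the bound of \cite{ZLT} is too large by a factor of order at least $(nr)^{1/3}$, even if the neurons that change sign are identified exactly.
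\end{rem}

\section{Algorithm for counting the local number of linear regions}\label{sec:alg}
In this section $r\le r_0$. Put $Q=1/\tau$. Then
\begin{equation}\label{eq:scales}
Q\ge cn^{1/3},\qquad\tau^2k\le C,\qquad\tau k\le CQ.
\end{equation}
Let $\Theta$ be a grid of spacing $n^{-3}$ in $[\theta_0/2,2\theta_0]$, and let $A=\{i:b_i\le\log n\}$. We keep only the interactions inside $A$, and define
\[
D_1(S)=|b_S|^2-b_{S\cap A}^\top Hb_{S\cap A},\qquad\nu_\theta(S)=\frac{e^{-\theta D_1(S)}}{Z_\theta},\qquad\bar\nu=\frac1{|\Theta|}\sum_{\theta\in\Theta}\nu_\theta ,
\]
where $Z_\theta$ is the normalizing constant. Algorithm \ref{alg} performs importance sampling from $\bar\nu$.

\begin{algorithm}[ht]
\caption{Estimating the number of regions in a ball.}\label{alg}
\begin{algorithmic}
\Function{LocalCount}{network, $x_0,r,\varepsilon$}
\State Compute $b$, $J$, $H$ and $A$ at $x_0$
\For{$\theta\in\Theta$}
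\State Estimate $Z_\theta$ within a factor $1\pm\varepsilon/4$
\EndFor
\For{$1\le j\le\lceil n^{C}\varepsilon^{-2}\rceil$}
\State Draw $\theta$ uniformly from $\Theta$, and draw $S$ from $\nu_\theta$ by Glauber dynamics
\If{region $S$ meets the ball}
\State $Y_j\leftarrow1/\bar\nu(S)$, computed with the estimated $Z_\theta$
\Else
\State $Y_j\leftarrow0$
\EndIf
\EndFor
\State Return the average of the $Y_j$
\EndFunction
\end{algorithmic}
\end{algorithm}

We use the following theorem of \cite{AJKPV}. Let $\nu(s)\propto\exp(\frac12s^\top Ms+\ip as)$ on $\{\pm1\}^N$, where $0\preceq M\preceq\frac12I$ and $a$ is arbitrary. Then the Glauber dynamics of $\nu$ has modified log-Sobolev constant $\Omega(1/N)$, and so it mixes in polynomial time. Adding $I/4$ to $M$ does not change $\nu$, so the theorem covers every symmetric $M$ with $\|M\|\le1/4$.

Identify sign vectors with sets, and let $\rho_i(S)=\nu(S^i)/(\nu(S)+\nu(S^i))$. For a function $f$ put
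\[
\Gamma_f(S)=\sum_i\rho_i(S)\,\big(f(S)-f(S^i)\big)_+^2 .
\]
By reversibility and the inequality $(e^a-e^{a'})(a-a')\le e^a(a-a')^2$ for $a\ge a'$, the theorem implies
\begin{equation}\label{eq:lsi}
\Ent_\nu(e^f)\le C\,\E_\nu[e^f\Gamma_f],\qquad\Var_\nu f\le C\,\E_\nu\Gamma_f .
\end{equation}
By (C2) and (C3), $\|H_{AA}\|\le C\sqrt{\tau\log^3n}$. The interaction matrix of $\nu_\theta$ therefore has norm at most $C\log^2n\,\|H_{AA}\|=o(1)$, and the theorem applies to every $\nu_\theta$.

What remains is to bound the variance of the estimator.

\begin{prop}\label{prop:var}
With high probability there is $\theta\in\Theta$ such that
\[
\sum_{S\in\cR}\frac1{\nu_\theta(S)}\le n^CR^2 .
\]
\end{prop}

For a small set $S$, write again $h=Hb_S$ and $g=B^\top b_S$. Call $S$ \emph{$K$-regular} if
\[
\max_i(|h_i|+|g_i|)\le K\qquad\text{and}\qquad\sum_{i\in A}(h_i^4+g_i^4)\le K\log n .
\]
Put $X(S)=|b_S^\top Hb_S|+|b_{S\cap A}^\top Hb_{S\cap A}|$.

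\begin{lemma}\label{lem:reg}
For every constant $M>0$ there is a constant $K$ such that, with high probability, for all $\theta\in\Theta$,
\[
\sum_{\substack{S\text{ small,}\\ \text{not }K\text{-regular}}}\pi_\theta(S)e^{MX(S)}\le e^{-MQ}\sum_{S\text{ small}}\pi_\theta(S)e^{-MX(S)} .
\]
\end{lemma}

\begin{proof}
Condition on a balanced $z(x_0)$ that satisfies (C2). This fixes $\pi_\theta$, $A$ and the family of small sets. All events and expectations below are restricted to $\cO$.

Fix a small $S$. For $T=S\cup A\cup\{i\}$ we have $\log n+\tau|b_T|\le C\log^{3/2}n\le\sqrt Q$. Let $s\ge\sqrt Q$, and let $u$ be a unit vector supported on such a $T$. By Lemma \ref{lem:bil} and \eqref{eq:scales}, each of the bounds
\begin{equation}\label{eq:tails}
|\ip uh|+|\ip ug|\le C\sqrt\tau\,s,\qquad X(S)\le Cks/\sqrt n\le C\sqrt Q\,s
\end{equation}
fails with probability at most $Ce^{-s^2}$.

Let $\beta\ge1$ be a constant. Taking $u=e_i$ and $s^2=\beta Q$ gives $|h_i|+|g_i|\le C\sqrt\beta$. Next, for each $m\le|A|$, let $u$ range over $1/2$-nets of the unit spheres of all $m$-element subsets of $A$. There are at most $(5e|A|/m)^m$ such vectors, and we take $s^2=\beta Q+m\log(5e|A|/m)$. The sum of the $m$ largest values of $h_i^2+g_i^2$ on $A$ is then at most $C\tau s^2$. So the $m$th largest value is at most $C(\beta/m+\tau\log(5e|A|/m))$. Squaring and summing over $m$ gives
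\[
\sum_{i\in A}(h_i^4+g_i^4)\le C(\beta^2+\tau^2|A|)\le C(\beta^2+\log n).
\]
Thus, for some $K=K(\beta)$, the set $S$ fails to be $K$-regular with probability at most $CNe^{-\beta Q}$.

The second bound in \eqref{eq:tails} gives $\E e^{2MX(S)}\le e^{C_MQ}$, where $C_M$ does not depend on $\beta$. By Cauchy--Schwarz, the left side of the lemma has expectation at most $CNe^{(C_M-\beta)Q/2}$. By Markov's inequality it is at most $e^Q$ times this, except with probability $e^{-Q}$.

Also $X(S)\le CQ$ except with probability $Ce^{-Q}$. Together with \eqref{eq:conc} and Markov's inequality, this shows that the sum on the right side is at least $\frac12e^{-MCQ}$, except with probability $Ce^{-Q}$. Choose $\beta$ large, and take a union bound over $\Theta$.
\end{proof}

For $\theta\in\Theta$ define
\[
F(S)=\theta\,(D_1(S)-D(S))\ \text{ if $S$ is small},\qquad F(S)=0\ \text{ otherwise}.
\]
By (C3) and Proposition \ref{prop:geo}, $F=o(k)$ uniformly. For $0\le t\le2$ let $\nu_{\theta,t}$ be the probability measure proportional to $w_t=e^{-\theta D_1+tF}$. Proposition \ref{prop:geo}(ii) and \eqref{eq:scales} give a constant $M_0$ such that
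\begin{equation}\label{eq:compare}
\big|\log w_t(S)+\theta|b_S|^2\big|\le M_0\,(X(S)+Q)\qquad\text{for small }S.
\end{equation}
Take $K$ from Lemma \ref{lem:reg} with $M=2M_0+1$. From here on we fix a network that satisfies (C1)--(C3) and the conclusion of that lemma. Call $S$ \emph{typical} if $|b_S|^2\le4k$, $S$ is $K$-regular, and $b_i^2\le K_1\log n$ for all $i\in S$. Here $K_1$ is a sufficiently large constant. Typical sets are contained in $A$.

\begin{lemma}\label{lem:grad}
For all $\theta\in\Theta$ and $0\le t\le2$,
\[
\nu_{\theta,t}(S\text{ is not typical})\le n^{-10}\qquad\text{and}\qquad\E_{\nu_{\theta,t}}\Gamma_F\le C\log n,
\]
where $\Gamma_F$ is formed with the probabilities $\rho_i$ of $\nu_\theta$.
\end{lemma}

\begin{proof}
We have $D_1(S)=(1+o(1))|b_S|^2$ uniformly, so \eqref{eq:conc} applies to $\nu_{\theta,t}$. Since $2^{3/2}<4$, the sets with $|b_S|^2>4k$ have mass at most $e^{-ck}\le e^{-c\log^2n}$. By \eqref{eq:compare} and Lemma \ref{lem:reg}, the small sets that are not $K$-regular have mass at most $e^{-Q}$.

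Let $S$ be small, nonempty and $K$-regular, and let $i\in S$ maximize $b_i$. By \eqref{eq:D0},
\[
D_0(S)-D_0(S^i)=(1+o(1))b_i^2+O(b_i).
\]
The same holds for $D_1$. Indeed, if $i\notin A$ the difference is exactly $b_i^2$, and otherwise $S\subseteq A$, where $D_1=D_0$. In Proposition \ref{prop:geo}(iii) we have $\omega_i\le C\tau\sqrt k\le C$. It follows that $F(S)-F(S^i)\le o(1)b_i^2+C(1+b_i)$, and hence
\[
w_t(S)\le Ce^{-cb_i^2}\,w_t(S^i).
\]
Each set arises as $S^i$ at most $N$ times. So the sets $S$ of this kind with $b_i^2>K_1\log n$ have total mass at most $CNn^{-cK_1}$. This proves the first assertion.

Now let $S$ be typical. For $i\notin S$, regularity and \eqref{eq:D0} (or the definition of $D_1$, if $i\notin A$) give
\begin{equation}\label{eq:flip}
\rho_i(S)\le\nu_\theta(S^i)/\nu_\theta(S)\le Ce^{-cb_i^2}.
\end{equation}
Since $|F|\le k$, the indices outside $A$ contribute $o(1)$ to $\Gamma_F(S)$. For $i\in A$, both $S$ and $S^i$ are small subsets of $A$. Proposition \ref{prop:geo}(iii) then gives
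\[
\big(F(S)-F(S^i)\big)_+^2\le C(h_i^4+g_i^4)+C(b_i^2\omega_i^2+\omega_i^4+\tau^2b_i^4).
\]
By regularity, the first term sums over $A$ to at most $C\log n$.

For the second term, consider first $i\in S$. Here $b_i^2\le K_1\log n$, while $|\omega_S|\le C$ and $\tau^2|b_S|^2\le C$. So these indices contribute at most $C\log n$. For $i\notin S$ use the sets $U_j=\{i:j-1<b_i\le j\}$. By (C2) they satisfy $\tau^2|U_j|\le Cj$ and $|\omega_{U_j}|^2\le Cj^3$. By \eqref{eq:flip}, these indices contribute at most $\sum_jCe^{-c(j-1)^2}j^6\le C$.

Thus $\Gamma_F\le C\log n$ on typical sets. On all sets $\Gamma_F\le4Nk^2$, so the second assertion follows from the first.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:var}]
By \eqref{eq:conc} and Proposition \ref{prop:geo}, $\nu_\theta(\cR)$ is $o(1)$ at the lower end of $\Theta$ and $1-o(1)$ at the upper end. By (C2), $0\le D_1\le2|b|^2=o(n^3)$. So the measures at consecutive grid points agree up to a factor $1+o(1)$. Choose $\theta\in\Theta$ with $1/3\le\nu_\theta(\cR)\le2/3$. Write $\nu=\nu_\theta$, $Z=Z_\theta$ and $\bar F=\E_\nu F$. Every $S\in\cR$ is small, so
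\begin{equation}\label{eq:weight}
1/\nu(S)=Z\,e^{\theta D(S)+F(S)}\qquad(S\in\cR).
\end{equation}

\emph{An upper bound on the sum.} We use Herbst's argument. Let $\psi(t)=\log\E_\nu e^{tF}$. By \eqref{eq:lsi} and Lemma \ref{lem:grad}, for $0<t\le2$,
\[
\Big(\frac{\psi(t)}t\Big)'=\frac{\Ent_\nu(e^{tF})}{t^2\,\E_\nu e^{tF}}\le C\,\E_{\nu_{\theta,t}}\Gamma_F\le C\log n .
\]
Since $\psi(t)/t\to\bar F$ as $t\to0$, we get $\psi(2)\le2\bar F+C\log n$. On $\cR$ we have $D<k$, so \eqref{eq:weight} gives
\begin{equation}\label{eq:upper}
\sum_{S\in\cR}\frac1{\nu(S)}\le Z^2e^{2\theta k}\,\E_\nu e^{2F}\le n^C\big(Ze^{\theta k+\bar F}\big)^2 .
\end{equation}

\emph{A lower bound on $R$.} We need many labels whose regions lie near the boundary of the ball and for which $F$ is not too small. Let $\Lambda=K_2\sqrt{\log n}$, with $K_2$ a large constant, and put
\[
f=\one_{\cR}\cdot\min\big\{1,\ (F-\bar F+2\Lambda)_+/\Lambda\big\}.
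\]
By \eqref{eq:lsi} and Lemma \ref{lem:grad}, $\Var_\nu F\le C\log n$. Chebyshev's inequality gives $\nu(f=1)\ge1/4$. Also $\nu(f=0)\ge1/3$, so $\Var_\nu f\ge1/12$. On the other hand,
\[
\Gamma_f(S)\le\Lambda^{-2}\,\Gamma_F(S)+\one\{f(S)>0\}\sum_{i:\,S^i\notin\cR}\rho_i(S).
\]
The first term has expectation at most $C/K_2^2$. By \eqref{eq:lsi}, the second term therefore has expectation at least $c$.

Sets that are not typical contribute $o(1)$ to this expectation. By \eqref{eq:flip}, so do the indices with $b_i^2>K_1\log n$. Hence, with $\nu$-probability at least $c/N$, the set $S$ is typical, $f(S)>0$, and $S^i\notin\cR$ for some $i$ with $b_i^2\le K_1\log n$.

Such a set lies in $\cR$ and has $F(S)>\bar F-2\Lambda$. By Proposition \ref{prop:geo}(ii) and (iii), it also satisfies
\[
k\le D(S^i)\le D(S)+C\log n .
\]
We write $R=\sum_{S\in\cR}\nu(S)\cdot\nu(S)^{-1}$, restrict the sum to these sets and use \eqref{eq:weight}. This gives $R\ge n^{-C}Ze^{\theta k+\bar F}$. Together with \eqref{eq:upper}, it proves the proposition.
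\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
For $S$ drawn from $\bar\nu$, let $Y=\one_\cR(S)/\bar\nu(S)$. Then $\E Y=R$. Since $\bar\nu\ge\nu_\theta/|\Theta|$, Proposition \ref{prop:var} gives $\E Y^2\le n^CR^2$. The average of $n^{C}\varepsilon^{-2}$ independent copies, with a larger $C$, is therefore within a factor $1\pm\varepsilon/4$ of $R$ with probability $0.9$.

Each step takes polynomial time. Glauber dynamics samples $\nu_\theta$ to any inverse polynomial accuracy in total variation. Fixing coordinates only changes the external field and passes to a principal submatrix of the interaction. The standard reduction from counting to sampling (\cite{JVV}) thus estimates every $Z_\theta$. We choose the accuracies so that all these subroutines together fail with probability at most $0.1$. The errors in the $Z_\theta$ change each weight by a factor $1\pm\varepsilon/4$.

Finally, region $S$ is an explicit open polyhedron. Linear programming decides whether it is empty. If it is not, convex quadratic programming (\cite{KTK}) decides whether its distance from $x_0$ is less than $r$.
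\end{proof}

\begin{rem}\label{rem:bits}
To make the input finite, take $x_0$ and $r$ rational and round the parameters to $n+\lceil\log_2d\rceil$ binary digits. The number $R$ in Theorem \ref{thm:alg} refers to the rounded network. With high probability, rounding changes neither the signs at $x_0$ nor the set $A$, and it changes $b$, $J$ and $B$ by $e^{-\Omega(n)}$. Conditions (C1)--(C3) and the bounds \eqref{eq:tails} tolerate such a change after their constants are adjusted. Lemma \ref{lem:reg} holds with the same proof for any threshold between $4k$ and $10k$ in the definition of small sets, on either side of its inequality. It therefore passes to the rounded network as well.
\end{rem}

\section{Hardness of local counting for arbitrary networks}
A label cover instance consists of a bipartite graph $(U,V,E)$, a set of labels, and a possibly partial map $\pi_e$ from labels to labels for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. Let $m$ be the largest of the numbers of vertices, edges and labels. Dinur and Steurer (\cite{DS}) proved that, for every constant $a$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\log^{-a}m$ of the edges. We use $a=2$.

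Introduce a variable $x_{w,a}$ for each vertex $w$ and label $a$. There are at most $m^2$ variables. Consider the at most $2m^2$ affine forms
\begin{equation}\label{eq:forms}
\sum_ax_{v,a}-1\quad(v\in V),\qquad x_{v,a}-\sum_{a'\in\pi_e^{-1}(a)}x_{u,a'}\quad(e=(u,v)\in E,\ a\text{ a label}).
\end{equation}
Let $N=\lceil m^{3/\varepsilon}\rceil$ and $M=66m^3N$. Build a random affine form $\ell$ as follows. Select all the forms \eqref{eq:forms}. Select also each coordinate $x_{u,a}$ with $u\in U$, independently, with probability $\varepsilon\deg(u)/(10|E|)$. Add up the selected forms with independent uniform coefficients from $\{1,\dots,M\}$.

\begin{lemma}\label{lem:anti}
Suppose that no labeling satisfies more than a fraction $\log^{-2}m$ of the edges, and that $m$ is large. Then $\PP(|\ell(x)|\le4m)\le1/N$ for every $x$.
\end{lemma}

\begin{proof}
Let $\delta=1/(4m^2)$. We claim that, except with probability $1/(2N)$, some selected form has absolute value at least $\delta$ at $x$. We may assume that all the forms \eqref{eq:forms} have absolute value below $\delta$.

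Each $v\in V$ then has a label $a_v$ with $x_{v,a_v}\ge1/(2m)$. For each edge $e=(u,v)$, the list $\mathcal L_u=\{a:|x_{u,a}|\ge\delta\}$ must contain a preimage of $a_v$ under $\pi_e$. Give $v$ the label $a_v$, and give $u$ a uniform label from $\mathcal L_u$. The expected fraction of satisfied edges is at least the average of $1/|\mathcal L_u|$ over the edges. By Jensen's inequality, the average of $|\mathcal L_u|$ over the edges is thus at least $\log^2m$. The probability that no coordinate from these lists is selected is at most $\exp(-\varepsilon\log^2m/10)\le1/(2N)$. This proves the claim.

If such a form is selected, condition on all the other coefficients. At most $8m/\delta+1\le M/(2N)$ values of its coefficient give $|\ell(x)|\le4m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Draw independent copies $\ell_1,\dots,\ell_N$ of $\ell$. The network has inputs $(x,t)$ with $t\in\R^N$, and pre-activations $\ell_i(x)+t_i$. Its weight vectors are linearly independent, and its parameters are integers of absolute value at most $3m^2M$. Take the $\ell_p$ ball of radius $2m$ centered at the origin.

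Suppose that the instance is satisfiable, and let $x^*$ be the indicator vector of a satisfying labeling. The point $(x^*,0)$ lies in the interior of the ball. All the forms \eqref{eq:forms} vanish at $x^*$, so $\PP(\ell(x^*)\ne0)\le\varepsilon/10$. With probability at least $0.9$, at least $(1-\varepsilon)N$ of the $\ell_i$ vanish at $x^*$. Small values of $t$ give these neurons arbitrary signs. Hence $R\ge2^{(1-\varepsilon)N}$.

Suppose instead that Lemma \ref{lem:anti} applies. Let $\Omega$ be a grid of spacing $1/(3m^4M)$ in the cube $\|x\|_\infty\le2m$. Then $\log|\Omega|=O_\varepsilon(m^2\log m)$, and rounding $x$ to the grid changes each $\ell_i$ by at most $1$. Put $s=\lceil\log_2|\Omega|\rceil+5$. At a fixed grid point, the probability that at least $s$ of the $\ell_i$ have absolute value at most $4m$ is at most
\[
\binom NsN^{-s}\le2^{1-s}.
\]
With probability at least $0.9$, this happens at no grid point. Since $|t_i|\le2m$ in the ball, the grid point nearest to $x$ then determines the signs of all neurons outside a set of size less than $s$. For large $m$ this gives
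\[
R\le|\Omega|\,2^s\le2^{m^3}\le2^{N^\varepsilon}.
\]
An algorithm that distinguishes the two cases would therefore solve gap label cover with bounded error.
\end{proof}

\begin{rem}
Let the output of this network be the sum of its neurons. The gradient with respect to $t$ is then the activation pattern, so different regions carry different affine functions. Theorem \ref{thm:hard} therefore also holds if one counts the affine pieces of the computed function.
\end{rem}

\section{Conclusion and Future Works}
We have answered the local counting question of \cite{ZLT} for Gaussian networks and in the worst case. In a Gaussian network of any fixed depth, a ball of constant radius meets $\exp(\Theta(n^{2/3}))$ regions, and their number can be computed to any relative accuracy in polynomial time. For arbitrary networks, even $\log R$ cannot be efficiently approximated within a factor $N^{1-\varepsilon}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

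Our guarantee concerns random weights, and we have not run experiments or optimized the running time. It would be useful to know whether conditions like (C1)--(C3) survive training. Our variance bound also uses $\tau^2k=r^2=O(1)$ in an essential way. Whether a polynomial-time algorithm exists in the whole range of Theorem \ref{thm:law} remains open.

\begin{thebibliography}{99}
\bibitem{AJKPV} N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Entropic independence I: modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models. arXiv:2106.04105; conference version in STOC 2022.
\bibitem{ABSS} S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. J. Comput. System Sci. 54 (1997).
\bibitem{BBC} P. Bartlett, S. Bubeck and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. NeurIPS 2021.
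\bibitem{CT} E. Cand\`es and T. Tao. Decoding by linear programming. IEEE Trans. Inform. Theory 51 (2005).
\bibitem{DS} I. Dinur and D. Steurer. Analytical approach to parallel repetition. STOC 2014.
\bibitem{EKZ} R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. Probab. Theory Related Fields 182 (2022).
\bibitem{FR} U. Feige and D. Reichman. On the hardness of approximating Max-Satisfy. Inform. Process. Lett. 97 (2006).
\bibitem{Gr} A. Griewank. On stable piecewise linearization and generalized algorithmic differentiation. Optim. Methods Softw. 28 (2013).
\bibitem{HR1} B. Hanin and D. Rolnick. Complexity of linear regions in deep networks. ICML 2019.
\bibitem{HR2} B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. NeurIPS 2019.
\bibitem{HBB} A. I. Humayun, R. Balestriero and R. Baraniuk. Deep networks always grok and here is why. ICML 2024.
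\bibitem{JVV} M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoret. Comput. Sci. 43 (1986).
\bibitem{KTK} M. Kozlov, S. Tarasov and L. Khachiyan. The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. 20 (1980).
\bibitem{MW} A. Montanari and Y. Wu. Adversarial examples in random neural networks with general activations. Math. Stat. Learn. 6 (2023).
\bibitem{MPCB} G. Mont\'ufar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. NeurIPS 2014.
\bibitem{OH} R. \"Ozkan and C. Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac--Rice formulas. arXiv:2609.32695.
\bibitem{PM} N. Patel and G. Mont\'ufar. On the local complexity of linear regions in deep ReLU networks. ICML 2025.
\bibitem{SR} T. Serra and S. Ramalingam. Empirical bounds on linear regions of deep rectifier networks. AAAI 2020.
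\bibitem{STR} T. Serra, C. Tjandraatmadja and S. Ramalingam. Bounding and counting linear regions of deep neural networks. ICML 2018.
\bibitem{SHR} M. Stargalla, C. Hertrich and D. Reichman. The computational complexity of counting linear regions in ReLU neural networks. NeurIPS 2025; arXiv:2505.16716.
\bibitem{Wang} Y. Wang. Estimation and comparison of linear regions for ReLU networks. IJCAI 2022.
\bibitem{Wr} E. M. Wright. Asymptotic partition formulae III: partitions into $k$-th powers. Acta Math. 63 (1934).
\bibitem{ZLT} R. Zhu, B. Lin and H. Tang. Bounding the number of linear regions in local area for neural networks with ReLU activations. arXiv:2007.06803.
\end{thebibliography}

\end{document}
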